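# Limits of continuous reformulations of cardinality-constrained problems with application to second-order optimality conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

*Mathematical programs with cardinality constraints* (MPCaC) are often solved through a smooth problem with auxiliary variables. Medeiros, Ribeiro, Sachine and Secchin showed that weak second-order stationarity for the usual reformulation amounts to a condition, MPCaC-WSONC, that tests no zero component of the point. We ask whether another reformulation can do better.

We consider all $C^2$ reformulations, of any size, that are independent of the problem data, preserve objective values and have locally bounded *fibers* (sets of optimal auxiliary variables). We require them to be *sound*: for affine data, global minimizers must be KKT points. If the auxiliary variables enter convexly then, outside a meagre subset of the points with each given support, every MPCaC-WSONC point lifts to a weak second-order stationary point. The same holds for the strong second-order condition and for local minimizers of the tightened problem. Convexity, soundness and the exceptional set are all needed.

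Without convexity, but under an error bound, we determine how much the KKT conditions can gain. If the reduced cohomology of the fibers vanishes below degree $j$, then at some lift of each $x$ they test at most $\max\{\|x\|_0,\alpha-j\}$ coordinates, where $\alpha$ is the cardinality bound. An explicit polynomial reformulation attains this number.

## 1 Introduction

We study the *mathematical program with cardinality constraints* (MPCaC)

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad \|x\|_0\le\alpha,\tag{1}$$

where $f$, $g$, $h$ are $C^2$ maps on $\mathbb R^n$, $0<\alpha<n$ is an integer and $\|x\|_0$ counts the nonzero entries of $x$. Following Burdakov, Kanzow and Schwartz [6], nonlinear programming (NLP) solvers are commonly applied to

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& g(x)\le0,\quad h(x)=0,\\ & e^\top y\ge n-\alpha,\quad y\le e,\quad x*y=0.\end{array}\tag{2}$$

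It is known what (2) certifies about $x$. Its KKT conditions amount to M-stationarity [8, Proposition 2.3]. After the second-order analysis of Bucher and Schwartz [5], Medeiros, Ribeiro, Sachine and Secchin [14] introduced weak and strong second-order necessary conditions in $x$ alone, MPCaC-WSONC and MPCaC-SSONC. They proved that the weak one is equivalent to the standard weak condition for (2) at a suitable $y$ [14, Theorem 8]. They also established it at feasible limit points of a second-order augmented Lagrangian (AL) method, under constant rank and Kurdyka–Łojasiewicz assumptions [14, Theorem 6].

These conditions treat every zero entry of $x$ as fixed, even when $\|x\|_0<\alpha$. In particular, a feasible origin satisfies them for every objective. In (2) the cause is easy to see, since $y$ may be positive on all the zeros of $x$. One may therefore hope to remove the defect with more auxiliary variables, nonlinear couplings, or an extra term in the objective.

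Our main result, Theorem 1, shows that this hope fails for a broad class of reformulations. Besides the basic requirements of Definition 1, we keep two properties of (2): the problem in $y$ is convex for fixed $x$, and global minimizers are KKT points when $f,g,h$ are affine. Then, for generic $x$ of each support, there is a lift $(x,y)$ near which all zero entries of $x$ are forced to stay zero. M-stationarity, MPCaC-WSONC and MPCaC-SSONC imply their NLP counterparts at this lift. Thus, apart from exceptional points, *the conditions of [14] are the strongest that this class can certify*.

We then give up convexity and assume an error bound. Theorems 2 and 3 give a sharp relation between the connectivity of the fibers and the number of coordinates that the KKT conditions are guaranteed to test. This number can reach $\alpha$ with disconnected fibers and $\max\{\|x\|_0,\alpha-1\}$ with connected ones, but only $\|x\|_0$ with contractible ones.

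Artificial local minimizers of (2) were observed in [6], and Benko and Mehlitz [2] studied the phenomenon for general auxiliary variables. The closest general results are those of Levin, Kileel and Boumal [12] on parametrizations by smooth manifolds. They show that local minimizers are preserved exactly when the parametrization is open, and that some spurious first-order point exists whenever a tangent cone is not a subspace. Our feasible sets need not be manifolds, and we show that a whole stationarity class survives, up to second order.

Lämmel and Shikhman showed that M-stationary points govern the Morse theory of (1), where the nondegenerate ones with $\|x\|_0<\alpha$ are saddle points [10]. They preserve this type by regularizing (2) with a linear term in $y$ [11]. That term changes objective values by an amount depending on the support of $x$, so it lies outside our class. Methods that keep the cardinality constraint explicit can also reach stronger conditions [3, 7, 13]. We know of no earlier result that bounds the strength of all convex reformulations.

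Sect. 2 defines the class of reformulations and proves a topological lemma. Sect. 3 treats the convex case, with consequences for sparse regression and for the AL method. Sect. 4 treats the nonconvex case, and Sect. 5 concludes.

**Notation.** We write $e$ for the vector of ones, $x*y$ for the componentwise product and $v_+$ for the componentwise positive part. The set $I_0(x)=\{i\mid x_i=0\}$ is the complement of $\operatorname{supp}x$. For an index set $S$, $\mathbf 1_S$ is its indicator vector and $\mathbb R^S=\{x\in\mathbb R^n\mid \operatorname{supp}x\subset S\}$. We put $\Sigma=\{x\mid\|x\|_0\le\alpha\}$ and $\Sigma_T=\{x\mid\operatorname{supp}x=T\}$. The polar of a cone $D$ is $D^\circ$, and $B_\delta(z)$ is an open Euclidean ball. A set is *meagre* if it is a countable union of nowhere dense sets.

## 2 Continuous reformulations of MPCaC problems

By Farkas' lemma, a feasible point of an NLP is KKT if and only if the objective has a nonnegative derivative along every linearized feasible direction. At such a point, the *strong critical cone* consists of the linearized feasible directions along which this derivative vanishes. It contains the *weak critical cone*, formed by the directions orthogonal to the gradients of all active constraints. The condition SSONC (respectively WSONC) holds if, for some KKT multiplier, the Hessian of the Lagrangian is nonnegative on the strong (respectively weak) cone.

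Let NLP($S$) be the problem of minimizing $f$ subject to $g(x)\le0$, $h(x)=0$ and $x_i=0$ for $i\notin S$. The *tightened problem* TNLP($\bar x$) is NLP($\operatorname{supp}\bar x$). *M-stationarity*, *MPCaC-WSONC* and *MPCaC-SSONC* at $\bar x\in\Sigma$ are the conditions KKT, WSONC and SSONC for TNLP($\bar x$).

**Definition 1.** *A* reformulation *is a pair of $C^2$ maps $\psi:\mathbb R^n\times\mathbb R^N\to\mathbb R$ and $c:\mathbb R^n\times\mathbb R^N\to\mathbb R^M$ such that*

*(a) $c(x,y)\le0$ implies $x\in\Sigma$ and $\psi(x,y)\ge0$;*

*(b) the* fiber *$F(x)=\{y\mid c(x,y)\le0,\ \psi(x,y)=0\}$ is nonempty for every $x\in\Sigma$, and $F$ maps bounded sets to bounded sets.*

An equality is written as two inequalities, which does not affect KKT, WSONC or SSONC. The same pair $(\psi,c)$ is used for all data $f,g,h$, and it turns (1) into

$$\text{minimize}\quad f(x)+\psi(x,y)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad c(x,y)\le0.\tag{3}$$

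The set $Z=\{(x,y)\mid x\in\Sigma,\ y\in F(x)\}$ is closed. The global minimizers of (3) are the points of $Z$ whose $x$-part solves (1).

**Definition 2.** *A reformulation is* sound *if every global minimizer of (3) is a KKT point whenever $f,g,h$ are affine. It is* convex *if $\psi(x,\cdot)$ and all $c_l(x,\cdot)$ are convex for every $x$.*

For $z=(x,y)\in Z$, define

$$L(z)=\{d=(d^x,d^y)\mid\nabla c_l(z)^\top d\le0\text{ whenever }c_l(z)=0\},$$

$$D(z)=\{d^x\mid d\in L(z)\},\qquad S(z)=\operatorname{supp}x\ \cup\bigcup_{v\in D(z)}\operatorname{supp}v.$$

The cone $D(z)$ is polyhedral. A generic positive combination of its generators is a vector $v\in D(z)$ with $\operatorname{supp}x\cup\operatorname{supp}v=S(z)$. The next lemma shows that the KKT conditions at $z$ can test only the coordinates in $S(z)$.

**Lemma 1.** *A reformulation is sound if and only if, for every $z\in Z$,*

$$|S(z)|\le\alpha\qquad\text{and}\qquad\nabla\psi(z)^\top d\ge0\ \text{ for all }d\in L(z).\tag{4}$$

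*In that case, if $z=(x,y)\in Z$ and $x$ is KKT for NLP($S(z)$), then $z$ is KKT for (3).*

*Proof.* Assume soundness. Taking $f,g,h$ identically zero gives the second condition in (4). Suppose that $|S(z)|>\alpha$, and take $d\in L(z)$ with $\operatorname{supp}x\cup\operatorname{supp}d^x=S(z)$. For small $\delta>0$, the segment $[x,x+\delta d^x]$ meets $\Sigma$ only at $x$. Describe this segment by affine $g,h$, and let $f(x')=-\beta(d^x)^\top x'$. Then $z$ is a global minimizer of (3), but $d$ is a linearized feasible descent direction for large $\beta$. This contradicts soundness.

Conversely, assume (4). Let $z$ be a global minimizer of (3) with affine data, and let $d$ be linearized feasible. Then $x+td^x$ is feasible for (1) for small $t>0$, so $\nabla f(x)^\top d^x\ge0$. Together with (4), this shows that $z$ is KKT. For the last statement, $\nabla f(x)^\top d^x\ge0$ holds because $d^x$ is linearized feasible for NLP($S(z)$). □

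**Example 1.** Take $\psi=0$ and the constraints

$$x_i\phi_i(y)=0\quad(i=1,\dots,n),\qquad y\in Y,\tag{5}$$

where the $\phi_i$ are $C^2$ and $Y$ is a compact set given by $C^2$ inequalities. Suppose that any $\alpha$ of the $\phi_i$ have a common zero in $Y$, and that no $\alpha+1$ of them do. Problem (2) has this form and is convex in the sense of Definition 2.

Here $S(z)=\{i\mid\phi_i(y)=0\}$, so (5) is sound. All its constraint functions are constant along the lines through $z$ with directions $(v,0)$, $v\in\mathbb R^{S(z)}$. Hence KKT, WSONC or SSONC for (3) at $z$ implies the same condition for NLP($S(z)$), and therefore for TNLP($x$). □

We now prepare the tool that produces points with small $S(z)$. Let $\tilde H^k$ denote reduced Čech cohomology with integer coefficients. It is homotopy invariant and agrees with cellular cohomology on finite cell complexes. A nonempty compact set is connected exactly when its $\tilde H^0$ vanishes. We use two facts about nonempty compact metric spaces [16, Sects. 6.6 and 6.9].

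- **Continuity.** If compact sets $X_t$ decrease to $E$ as $t\downarrow0$, then a cohomology class on $X_\epsilon$ that vanishes on $E$ vanishes on some $X_t$.
- **Vietoris–Begle theorem.** If the fibers of a continuous surjection have $\tilde H^k=0$ for all $k<k_0$, then the induced map on $\tilde H^{k_0}$ is injective.

For $\bar x\in\Sigma$ we always write

$$T=\operatorname{supp}\bar x,\qquad I=I_0(\bar x),\qquad r=\alpha-|T|.$$

Let $1\le j\le r$ and $q=r-j$. Since $|I|\ge r+1$, we can fix disjoint sets $P,Q\subset I$ with $|P|=q$ and $|Q|=j+1$. Define

$$K=\{u\in\mathbb R^I\cap[0,1]^n\mid \|u\|_0\le r\text{ and at least }q+1\text{ entries of }u\text{ equal }1\},$$

$$\Gamma=\{u\in K\mid\operatorname{supp}u\subset P\cup Q,\ u_i=1\text{ for }i\in P\}.$$

Both sets are unions of $(j-1)$-dimensional faces of the unit cube. Restriction to $Q$ identifies $\Gamma$ with the vectors in $\mathbb R^{j+1}$ having minimum entry $0$ and maximum entry $1$. Subtracting the mean and normalizing shows that $\Gamma$ is homeomorphic to a $(j-1)$-sphere.

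For $t>0$, put $Z_t=\{(x,y)\in Z\mid x\in\bar x+t\Gamma\}$. These sets are pairwise disjoint. For $z\in Z_t$, let

$$u(z)=(x-\bar x)/t,\qquad J(z)=\{i\mid u_i(z)>1/2\},$$

and put $J(z)=\emptyset$ when $x=\bar x$.

The following covering lemma is in the spirit of the nerve theorem [4] and of Klee's theorem on convex sets with a convex union [9].

**Lemma 2.** *Suppose that $\tilde H^k(F(x))=0$ for all $x\in\Sigma$ and $k<j-1$. Let $E\subset\{\bar x\}\times F(\bar x)$ be a compact set containing all limits of sequences $z^k\in Z_{t_k}$ with $t_k\downarrow0$, and put $X_\epsilon=E\cup\bigcup_{0<t\le\epsilon}Z_t$. Suppose that $E$ is covered by finitely many open balls $U_a$, with associated sets $J_a\subset I$, $|J_a|>q$, such that for some $\epsilon>0$*

$$\Big|\,J(z)\cup\bigcup_{a:\,z\in U_a}J_a\,\Big|\le r\qquad\text{for all }z\in X_\epsilon.\tag{6}$$

*Then $\tilde H^{j-1}(E)\ne0$.*

*Proof.* By Definition 1(b) and the hypothesis on $E$, the set $E$ is nonempty and the sets $X_t$ are compact. They decrease to $E$, so we may assume that the balls cover $X_\epsilon$. Let $\chi_a(z)$ be the distance from $z$ to the complement of $U_a$, and define on $X_\epsilon$

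$$\ell(z)=\frac{\max_a\chi_a(z)\mathbf 1_{J_a}}{\max_a\chi_a(z)},$$

where the maximum of vectors is taken componentwise. By (6) and $|J_a|>q$, this is a continuous map into $K$.

On each $Z_t$ with $t\le\epsilon$, the maps $\ell$ and $u$ are homotopic in $K$. To see this, let $\hat u=(2u-e)_+$, whose support is $J(z)$. By (6), the four maps

$$\ell,\qquad\max\{\ell,\hat u\},\qquad\hat u,\qquad u$$

take values in $K$. Consecutive ones are ordered componentwise, and $K$ contains the segment between any two of its points that are so ordered. Linear interpolation gives the homotopy.

Since $\dim K=j-1$, we have $H^j(K,\Gamma)=0$. Thus the restriction $\tilde H^{j-1}(K)\to\tilde H^{j-1}(\Gamma)\cong\mathbb Z$ is onto. Choose a class $\omega$ with $\omega|_\Gamma\ne0$.

Suppose that $\tilde H^{j-1}(E)=0$. By continuity, $\ell^*\omega$ vanishes on some $X_t$, and hence on $Z_t$. The homotopy gives $u^*(\omega|_\Gamma)=0$. But $u:Z_t\to\Gamma$ is a continuous surjection whose fibers are copies of sets $F(x)$. By the Vietoris–Begle theorem, $u^*$ is injective in degree $j-1$, a contradiction. □

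## 3 Convex reformulations and the MPCaC-WSONC condition

Write $\hat c=(\psi,c)$ and, for $x\in\Sigma$, define

$$\Lambda(x)=\{\eta\in\mathbb R^M_+\mid\eta^\top c(x,y)\ge0\text{ for all }y\in\mathbb R^N\},$$

$$\hat\Lambda(x)=\{\hat\eta\in\mathbb R^{1+M}_+\mid\hat\eta^\top\hat c(x,y)\ge0\text{ for all }y\in\mathbb R^N\}.$$

Under convexity, the single cone $\Lambda(x)$ describes $D(x,y)$ along the entire fiber.

**Lemma 3.** *For a convex reformulation and $z=(x,y)\in Z$, the following hold.*

*(a) $D(z)^\circ=\{\nabla_x(\eta^\top c)(z)\mid\eta\in\Lambda(x)\}$. Moreover, every $\eta\in\Lambda(x)$ satisfies $\eta^\top c(z)=0$ and $\nabla_y(\eta^\top c)(z)=0$.*

*(b) The map $D(x,\cdot)$ has closed graph on $F(x)$.*

*(c) If $(x+t_kv^k,y^k)\in Z$ with $t_k\downarrow0$, $v^k\to v$ and $y^k\to y$, then $v\in D(z)$.*

*Proof.* By Farkas' lemma, $\gamma\in D(z)^\circ$ if and only if $(\gamma,0)=\nabla(\eta^\top c)(z)$ for some $\eta\ge0$ with $\eta^\top c(z)=0$. For any $\eta\ge0$, the convex function $\eta^\top c(x,\cdot)$ is nonpositive at $y$. It is therefore nonnegative everywhere exactly when its value and its gradient vanish at $y$. This proves (a).

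Taking polars, $v\in D(z)$ if and only if $v^\top\nabla_x(\eta^\top c)(z)\le0$ for all $\eta\in\Lambda(x)$. This gives (b). For (c), take $\eta\in\Lambda(x)$, divide the inequality

$$\eta^\top\big[c(x+t_kv^k,y^k)-c(x,y^k)\big]\le0$$

by $t_k$, and pass to the limit. □

**Definition 3.** *A point $\bar x\in\Sigma$ is* regular *if each of the maps $\Phi=F,\Lambda,\hat\Lambda$ is inner semicontinuous at $\bar x$ relative to $\Sigma_T$. That is, whenever $x^k\to\bar x$ in $\Sigma_T$, every element of $\Phi(\bar x)$ is a limit of elements of $\Phi(x^k)$.*

**Remark 1.** Regularity does not involve $f,g,h$, and the origin is always regular. A set-valued map between Euclidean spaces whose graph is closed relative to a set $X$ is inner semicontinuous relative to $X$ outside a meagre subset of $X$ [15, Theorem 5.55]. Our three maps have closed graphs, so *the nonregular points are meagre in each $\Sigma_T$*. If $\psi$ and $c$ are polynomial, these points form a semialgebraic set with empty interior in $\Sigma_T$, and hence a set of smaller dimension.

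We can now prove the main result.

**Theorem 1.** *Consider a sound convex reformulation and a regular point $\bar x\in\Sigma$. There is $\bar y\in F(\bar x)$ such that $\bar z=(\bar x,\bar y)$ has the following properties for all data $f,g,h$ for which $\bar x$ is feasible.*

*(i) If $\bar x$ is M-stationary, then $\bar z$ is KKT for (3).*

*(ii) If $\bar x$ satisfies MPCaC-WSONC (respectively MPCaC-SSONC), then $\bar z$ satisfies WSONC (respectively SSONC) for (3).*

*(iii) If $\bar x$ is a local minimizer of TNLP($\bar x$), then $\bar z$ is a local minimizer of (3).*

*Proof.* We first find $\bar z$ with $D(\bar z)=\mathbb R^T$. Let $z=(\bar x,y)\in Z$ and $v\in\mathbb R^T$. By regularity, there are $y^k\in F(\bar x+v/k)$ tending to $y$, so $v\in D(z)$ by Lemma 3(c). Since $D(z)$ is a convex cone,

$$D(z)=\mathbb R^T+C(z),\qquad\text{where }C(z)=D(z)\cap\mathbb R^I.$$

Let $E$ be the set of $z\in\{\bar x\}\times F(\bar x)$ with $C(z)\ne\{0\}$. We must show that $E\ne\{\bar x\}\times F(\bar x)$. If $r=0$, then $E$ is empty by (4).

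Suppose that $r\ge1$. We verify the hypotheses of Lemma 2 with $j=r$ and $q=0$. All fibers are convex, so their reduced cohomology vanishes. The set $E$ is compact by Lemma 3(b). If $z^k\in Z_{t_k}$ tends to $z$ with $t_k\downarrow0$, then every accumulation point of $u(z^k)$ is a nonzero element of $C(z)$ by Lemma 3(c). Thus $z\in E$.

Each $z\in E$ has an open neighborhood $O_z$ in $\mathbb R^{n+N}$ with two properties:

- if $z'\in O_z\cap E$, $v\in C(z')$ and $|v_i|=\|v\|_\infty=1$, then $i\in S(z)$;
- if $z'\in O_z\cap Z_t$ for some $t>0$, then $J(z')\subset S(z)$.

Indeed, if one of them failed along a sequence tending to $z$, Lemma 3(b) or 3(c) would give an element of $D(z)$ with a nonzero entry outside $S(z)$.

By compactness, there is $\delta>0$ such that every ball of radius $2\delta$ centered in $E$ lies in some $O_z$. Cover $E$ by finitely many balls $U_a=B_\delta(z_a)$ with $z_a\in E$. For each $a$, choose $v\in C(z_a)$ and an index $i_a$ with $|v_{i_a}|=\|v\|_\infty=1$, and set $J_a=\{i_a\}$.

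Let $z'\in X_1$. If $z'$ lies in none of the balls, then (6) holds because $\Gamma\subset K$. If $z'\in U_a$, then $z'$ and all centers $z_b$ with $z'\in U_b$ lie in $B_{2\delta}(z_a)$, and hence in a common $O_z$. The union in (6) is then contained in $S(z)\cap I$, which has at most $r$ elements by (4).

Lemma 2 now gives $\tilde H^{r-1}(E)\ne0$, so $E$ is not the convex set $\{\bar x\}\times F(\bar x)$. Choose $\bar z$ in the difference. Then

$$D(\bar z)=\mathbb R^T,\qquad D(\bar z)^\circ=\mathbb R^I.\tag{7}$$

In particular $S(\bar z)=T$, and (i) follows from Lemma 1.

For (ii), let $(\mu,\lambda,\gamma)$ be a multiplier of TNLP($\bar x$) for which the assumed second-order condition holds. Here $\gamma\in\mathbb R^I$ and

$$\nabla f(\bar x)+\nabla g(\bar x)\mu+\nabla h(\bar x)\lambda+\gamma=0.$$

By (7) and Lemma 3(a), there is $\eta'\ge0$ with $(\eta')^\top c(\bar z)=0$ and $\nabla((\eta')^\top c)(\bar z)=(\gamma,0)$. By (4) and Farkas' lemma, there is $\eta''\ge0$ with $(\eta'')^\top c(\bar z)=0$ and $\nabla(\psi+(\eta'')^\top c)(\bar z)=0$. Put $\hat\eta=(1,\eta'+\eta'')$ and $\Psi=\hat\eta^\top\hat c$. Then

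$$\Psi(\bar z)=0,\qquad\nabla\Psi(\bar z)=(\gamma,0).$$

Thus $(\mu,\lambda,\eta'+\eta'')$ is a KKT multiplier for (3), with Lagrangian $f+\mu^\top g+\lambda^\top h+\Psi$. Also, $\hat\eta\in\hat\Lambda(\bar x)$ by convexity.

Let $d$ be in the strong critical cone of (3). By (7), $d^x$ is linearized feasible for TNLP($\bar x$), so $\nabla f(\bar x)^\top d^x\ge0$. By (4), $\nabla\psi(\bar z)^\top d\ge0$. These two numbers add up to zero, so both vanish. Hence $d^x$ lies in the strong critical cone of TNLP($\bar x$), and it lies in the weak one if $d$ does. It remains to prove that $d^\top\nabla^2\Psi(\bar z)d\ge0$.

Let $z^k=(x^k,y^k)=\bar z+d/k$. For large $k$ we have $x^k\in\Sigma_T$, so regularity provides $\hat\eta^k\in\hat\Lambda(x^k)$ tending to $\hat\eta$. Let $\mathcal A=\{l\mid\hat c_l(\bar z)=0\}$. For $l\notin\mathcal A$, we have $\hat\eta_l=0$ and eventually $\hat c_l(z^k)<0$. For $l\in\mathcal A$, we have $\nabla\hat c_l(\bar z)^\top d\le0$. Taylor's formula gives

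$$0\le2k^2(\hat\eta^k)^\top\hat c(z^k)\le\sum_{l\in\mathcal A}\hat\eta^k_l\,d^\top\nabla^2\hat c_l(\bar z)d+o(1).$$

The right-hand side tends to $d^\top\nabla^2\Psi(\bar z)d$, which proves (ii).

For (iii), we claim that every $(x,y)$ near $\bar z$ with $c(x,y)\le0$ has $x\in\mathbb R^T$. Otherwise, there are such points $(x^k,y^k)\to\bar z$ with

$$x^k=\hat x^k+t_kv^k,\qquad\hat x^k\in\Sigma_T,\quad v^k\in\mathbb R^I,\quad\|v^k\|_2=1,\quad t_k\downarrow0.$$

We may assume that $v^k\to v$. By (7) and Lemma 3(a), $v=\nabla_x(\eta^\top c)(\bar z)$ for some $\eta\in\Lambda(\bar x)$. Regularity provides $\eta^k\in\Lambda(\hat x^k)$ tending to $\eta$. Then

$$0\ge\frac{(\eta^k)^\top[c(x^k,y^k)-c(\hat x^k,y^k)]}{t_k}\longrightarrow v^\top v=1,$$

a contradiction. Since $\psi\ge0=\psi(\bar z)$ on the feasible set of (3), the claim implies (iii). □

Combined with Example 1, the theorem says that (2) is optimal in its class. A regular $x$ that passes the KKT, WSONC or SSONC test of (2) for some $y$ also passes the same test of (3) for some $y$. No constraint qualification on $g,h$ is needed, and $N$ and $M$ are arbitrary.

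The points obtained in this way can greatly outnumber the true local minimizers.

**Corollary 1.** *Fix a sound convex reformulation and a matrix $A$ with $n$ columns, any $\alpha$ of which are linearly independent. Let $f(x)=\|Ax-b\|_2^2$, with no constraints $g,h$. For all $b$ outside a meagre set, (1) has exactly $\binom n\alpha$ local minimizers, while the local minimizers of (3) have at least $\sum_{s=0}^\alpha\binom ns$ distinct $x$-parts.*

*Proof.* For $|T|\le\alpha$, let $x(T)$ be the unique minimizer of $f$ on $\mathbb R^T$. The map $b\mapsto x(T)$ is linear and onto $\mathbb R^T$, so preimages of meagre sets are meagre. Hence, for $b$ outside a meagre set, every $x(T)$ has support $T$ and is regular. Theorem 1(iii) lifts all of them to local minimizers of (3).

A local minimizer of (1) with support $T$ must equal $x(T)$. If $|T|=\alpha$, then $\Sigma$ coincides with $\mathbb R^T$ near $x(T)$, so this point is a local minimizer. If $|T|<\alpha$ and $i\notin T$, then $f$ decreases along the feasible segment from $x(T)$ to $x(T\cup\{i\})$, so it is not. □

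For $\alpha=n-1$, the two counts are $n$ and $2^n-1$.

Next we apply to (3) the second-order AL method of [1], which underlies [14, Algorithm 1]. Collect the inequalities of (3) in $G(z)\le0$. At iteration $k$, the method takes any multiplier estimates $\bar\nu\ge0$, $\bar\lambda$ from a fixed box and forms

$$\mathcal L_k=f+\psi+\frac{\rho_k}{2}\Big(\|(G+\bar\nu/\rho_k)_+\|_2^2+\|h+\bar\lambda/\rho_k\|_2^2\Big).$$

It accepts any $z^k$ at which $\|\nabla\mathcal L_k\|_\infty\le\varepsilon_k$ and the Hessian has no eigenvalue below $-\varepsilon_k$, where $\varepsilon_k\downarrow0$. By convention, the $l$-th inequality contributes $(\bar\nu_l+\rho_kG_l)_+\nabla^2G_l$ to the Hessian, plus $\rho_k\nabla G_l\nabla G_l^\top$ if $\bar\nu_l+\rho_kG_l\ge-\varepsilon_k\sqrt{\rho_k}$. Let $V_k$ be the value of $\|(h,\min\{-G,\bar\nu/\rho_k\})\|_\infty$ at $z^k$. For fixed $\theta>1$ and $\tau\in[0,1)$, the penalty is multiplied by $\theta$ if $k>1$ and $V_k>\tau V_{k-1}$, and is kept otherwise.

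**Corollary 2.** *Fix a sound convex reformulation and a regular MPCaC-WSONC point $\bar x$. Suppose that $\inf_k\varepsilon_k\theta^{k/2}>0$, as holds for polynomially decreasing tolerances. If $\rho_1$ and the multiplier box are large enough, the method has an admissible run with $x^k\to\bar x$.*

*Proof.* Take $\bar z$ and its multipliers from Theorem 1(ii), and use these multipliers as estimates at every iteration. Let $H$ be the Hessian of the Lagrangian at $\bar z$, and let the rows of $B$ be the gradients of the active constraints. For a unit vector $d$, let $s$ be its distance to $\ker B$. WSONC gives $d^\top Hd\ge-3\|H\|s$, and $\|Bd\|_2^2\ge\sigma s^2$ for a constant $\sigma>0$. Hence the eigenvalues of $H+\rho B^\top B$ are at least $-C/\rho$, where $C=9\|H\|^2/(4\sigma)$.

Put $\rho_k=\rho_1\theta^{\lfloor(k-1)/2\rfloor}$, with $\rho_1$ so large that $C/\rho_k<\varepsilon_k$ for all $k$. We have $\nabla\mathcal L_k(\bar z)=0$, and near $\bar z$ the Hessian of $\mathcal L_k$ includes the rank-one terms of all constraints active at $\bar z$. So all points sufficiently close to $\bar z$ are acceptable at iteration $k$.

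Choose $z^k=\bar z$ for odd $k$, and $z^k=(\bar x+\delta_ke,\bar y)$ with sufficiently small $\delta_k\in(0,1/k)$ for even $k$. Then $V_k=0$ for odd $k$. For even $k$ we have $x^k\notin\Sigma$, so $V_k>0$. The penalty update therefore produces exactly the chosen $\rho_k$. □

Under these tolerances, then, no sound convex reformulation strengthens the conclusion of [14, Theorem 6] at regular points. The next two examples show that regularity and soundness cannot be removed from Theorem 1.

**Example 2.** Let $n=3$, $\alpha=2$, $\bar x=(0,0,1)$ and $w(x)=\|x-\bar x\|_2^2$. Take $\psi=0$ and the constraints

$$y\ge0,\qquad e^\top y=1,\qquad w(x)\,x*y=0,\qquad\pm x_iy_i-w(x)\le0\quad(i=1,2,3).$$

They are affine in $y$, and the last two families together are equivalent to $x*y=0$. If $y_i>0$, their linearization forces $d^x_i=0$, through the equalities when $x\ne\bar x$ and through the inequalities when $x=\bar x$. So the reformulation is convex and sound.

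For $f(x)=x_1+x_2$, the point $\bar x$ satisfies MPCaC-SSONC. At any KKT point $(\bar x,y)$, the multipliers of the last family have a positive sum $\sigma$, because the other constraints have zero $x$-gradient. Along the line $((0,0,1+t),y)$, the functions in that family equal $-t^2$, while $f$ and the other constraint functions are constant. The direction of this line is weakly critical and has curvature $-2\sigma<0$. Thus no lift of $\bar x$ satisfies WSONC. □

**Example 3.** The equations $\prod_{i\in J}x_i=0$, for all $J$ with $|J|=\alpha+1$, form a reformulation with no auxiliary variables. It is trivially convex. All constraint gradients vanish at the origin, so it is not sound. For $f(x)=e^\top x$, the origin is M-stationary but is not KKT for (3). □

## 4 Strength of nonconvex reformulations

We now measure what can be gained by giving up convexity. In its place we assume an error bound, the property that underlies exact penalization.

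**Definition 4.** *A reformulation has an* error bound *if every point of $Z$ has a neighborhood on which, for some $\kappa>0$,*

$$\operatorname{dist}_\infty(x,\Sigma)\le\kappa\|c(x,y)_+\|_\infty.\tag{8}$$

The left-hand side is the $(\alpha+1)$-th largest of the numbers $|x_i|$. Every reformulation in Example 1 has an error bound, since locally $n-\alpha$ of the $|\phi_i|$ stay away from zero.

**Theorem 2.** *Consider a sound reformulation with an error bound. Let $0\le j\le\alpha$, and suppose that $\tilde H^k(F(x))=0$ for all $x\in\Sigma$ and $k<j$. Then every $\bar x\in\Sigma$ has a lift $\bar z\in Z$ with*

$$|S(\bar z)|\le\max\{\|\bar x\|_0,\ \alpha-j\}.$$

*In particular, if the fibers are contractible, every M-stationary point of (1) lifts to a KKT point of (3).*

*Proof.* Replacing $j$ by $\min\{j,r\}$ leaves the bound unchanged. The case $j=0$ is (4), so assume $1\le j\le r$ and put $q=r-j$. Let $E=\{\bar x\}\times F(\bar x)$, and suppose for contradiction that $|S(z)\cap I|>q$ for all $z\in E$.

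By compactness, (8) holds with a single $\kappa$ on a neighborhood $O$ of $E$. Set

$$\beta=\frac1{8(r+1)},\qquad\delta=\frac{\beta}{8\kappa(r+1)}.$$

For each $z\in E$, choose $d\in L(z)$, scaled so that $|d^x_i|\ge1$ on a set of $q+1$ indices in $I$. Choose also a ball centered at $z$ such that, for each $l$, either $c_l<0$ throughout the ball or $\nabla c_l^\top d\le\delta$ throughout it. Finitely many of the concentric balls of half the radius cover $E$. Call them $U_a$, and denote the corresponding directions and index sets by $d_a$ and $J_a$.

We claim that (6) holds for small $\epsilon$. Suppose that it fails at $z=(x,y)\in X_\epsilon$. Write $x=\bar x+tu$, where $u=u(z)$ if $z\in Z_t$, and $u=0$, $t=\epsilon$ if $z\in E$. There are a set $J\subset I$ with $|J|=r+1$ and a family $\mathcal A$ of at most $r+1$ indices such that

$$z\in U_a\ \text{ for all }a\in\mathcal A,\qquad J\subset J(z)\cup\bigcup_{a\in\mathcal A}J_a.$$

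Draw $\sigma_0$ and $\sigma_a$, $a\in\mathcal A$, independently and uniformly from $[1,2]$. For each $i\in J$, the linear form

$$\sigma_0u_i+\sum_{a\in\mathcal A}\sigma_a(d_a^x)_i$$

has a coefficient of modulus at least $1/2$. Its modulus is therefore less than $\beta$ with probability at most $4\beta$. Since $4\beta(r+1)<1$, we can fix the $\sigma$'s so that all these forms have modulus at least $\beta$. Put

$$z'=(x',y')=z+t\sum_{a\in\mathcal A}\frac{\sigma_a}{\sigma_0}d_a.$$

Then $|x'_i|\ge t\beta/2$ for $i\in J$. If $\epsilon$ is small, independently of $z$, the same bound holds for $i\in T$, the point $z'$ lies in $O$, and the segment $[z,z']$ lies in the doubled ball of every $U_a$, $a\in\mathcal A$. As $|T\cup J|=\alpha+1$, we get $\operatorname{dist}_\infty(x',\Sigma)\ge t\beta/2$.

On the other hand, for each $l$, either $c_l(z')<0$, or $\nabla c_l^\top d_a\le\delta$ on $[z,z']$ for all $a\in\mathcal A$. Since $c_l(z)\le0$, in both cases $c_l(z')\le2t(r+1)\delta$. Now (8) gives

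$$t\beta/2\le2\kappa t(r+1)\delta=t\beta/4,$$

which is impossible. This proves (6), and Lemma 2 yields $\tilde H^{j-1}(F(\bar x))\ne0$, contrary to the hypothesis.

The last statement follows from the case $j=\alpha$ and Lemma 1. □

The bound is attained for all $n$, $\alpha$ and $j$, with a single nonconvex constraint on $y$. Let $s_k$ be the elementary symmetric polynomial of degree $k$ in $n$ variables, with $s_{n+1}=0$.

**Theorem 3.** *For $0\le j\le\alpha$, the reformulation with $\psi=0$ and constraints*

$$0\le y\le e,\qquad e^\top y=n-\alpha,\qquad s_{n-\alpha+j+1}(y)=0,\qquad x*y=0\tag{9}$$

*satisfies the hypotheses of Theorem 2, and $|S(z)|\ge\max\{\|x\|_0,\alpha-j\}$ for every $z=(x,y)\in Z$. If $z$ satisfies KKT, WSONC or SSONC for (3), then $x$ satisfies the same condition for NLP($S(z)$).*

*Proof.* For $y\ge0$, the polynomial equation says that $\|y\|_0\le n-\alpha+j$. Thus (9) is an instance of Example 1, and $S(z)=I_0(y)$ has at least $\alpha-j$ elements. Only the cohomology of the fibers remains to be checked.

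The fiber $F(x)$ is a union of faces of the polytope

$$\Delta=\{y\in[0,1]^n\mid e^\top y=n-\alpha,\ \operatorname{supp}y\subset I_0(x)\}.$$

Binary points of $\Delta$ have $n-\alpha$ nonzero entries. A point of $\Delta$ with $k\ge1$ fractional entries lies in the relative interior of a face of dimension $k-1$. It has at most $n-\alpha-1$ entries equal to $1$, so it has at most $n-\alpha+k-1$ nonzero entries. Hence $F(x)$ contains every face of $\Delta$ of dimension at most $j$. The two complexes have the same cellular cochains up to degree $j$, so the reduced cohomology of $F(x)$ vanishes below degree $j$. □

For $j=\alpha$, system (9) gives the conditions of [14]. Each decrease of $j$ by one guarantees one more tested coordinate at sufficiently sparse points. For $j=0$ the variable $y$ is binary, and we recover stationarity on a coordinate subspace of dimension $\alpha$, as in Lu and Zhang [13].

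Two examples mark the limits of Theorem 2. In both, $n=2$, $\alpha=1$, $\psi=0$ and $f(x)=x_1$, so the origin satisfies MPCaC-SSONC.

**Example 4.** The constraints $x_2=y^3$, $x_1y=0$ have one-point fibers. Here $S(z)=\{1\}$ if $y=0$, and $S(z)=\{2\}$ otherwise, so the reformulation is sound. The origin does not lift to a KKT point. Thus the error bound is needed in Theorem 2. Likewise, convexity of the functions in Theorem 1 cannot be replaced by convexity of the fibers. □

**Example 5.** We use squared variables, as in the Hadamard parametrization discussed in [12]. Let $y$ consist of four blocks $a_1,b_1,a_2,b_2\in\mathbb R^2$. Impose

$$x_i=\|a_i\|_2^2-\|b_i\|_2^2\qquad(i=1,2),$$

and require every product of two coordinates from different blocks to vanish. The fibers are circles, except for a single point over the origin, so they are connected. We have $S(z)=\operatorname{supp}x$, so the reformulation is sound. It also has an error bound: with $\varrho=\|c(x,y)_+\|_\infty$,

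$$\min_i|x_i|\le\varrho+2\min_i\|(a_i,b_i)\|_\infty^2\le3\varrho.$$

Hence Theorem 2 applies with $j=\alpha$.

At the origin, every direction $(0,d^y)$ is weakly critical. For any KKT multiplier, the Lagrangian restricted to the block $b_1$ equals $-\|b_1\|_2^2$, so WSONC fails. The second-order conclusion of Theorem 1 therefore does not follow from the hypotheses of Theorem 2. □

## 5 Conclusions

MPCaC-WSONC and MPCaC-SSONC ignore the zero entries of a point. We have shown that every sound convex reformulation, in the sense of Definitions 1 and 2, does the same at some lift of each regular point. At such points, the conditions of [14] are the best available within this class, whatever the size of the reformulation. For sound reformulations with an error bound, Theorems 2 and 3 give the exact first-order gain allowed by the connectivity of the fibers.

Some questions remain. Example 2 shows that regularity is needed in Theorem 1(ii), and Theorem 2 removes it from Theorem 1(i) under an error bound. We have not determined whether items (i) and (iii) need it in general. Example 5 shows that nonconvex reformulations can gain more at second order than at first order, and we do not know the largest such gain. Our results also leave aside reformulations tailored to the constraints $g$ and $h$.
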